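# ON THE SIZE OF THE SET WHERE A PROPER BAYES ESTIMATOR OF A NORMAL MEAN EXCEEDS THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a $p$ dimensional normal vector with mean $\theta$ and identity covariance, and let the loss in estimating $\theta$ by $\delta$ be $\|\delta-\theta\|^2$. The minimax risk is $p$. Strawderman [10] found proper Bayes minimax estimators for $p\ge5$. In [11] he proved that there are no spherically symmetric ones for $p=3,4$, and reported that L. Brown had removed the symmetry assumption. For $p=1,2$ the only minimax estimator is $X$.

Thus, if $p\le4$ and $R$ is the risk function of a proper Bayes estimator, the *exceptional set*
$$S=\{\theta:R(\theta)>p\}$$
is not empty. This leaves open whether minimaxity might fail only on a negligible set. We determine how small $S$ can be.

Let $V(r)$ be the volume of the part of $S$ within distance $r$ of the origin, and define two rates as follows.

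| $p$ | $g_p(r)$ | $\ell_p(r)$ |
|---|---|---|
| 2 | $(\log r)^2/\log\log r$ | $\log r$ |
| 3 | $r$ | $(\log r)^{3/2}$ |
| 4 | $r^2/\log r$ | $(\log\log r)^2$ |

We show that for $p=2,3,4$ there is a constant $c_p>0$ such that **every** proper prior, symmetric or not, satisfies
$$\limsup_{r\to\infty}\frac{V(r)}{g_p(r)}\ge c_p,\qquad \liminf_{r\to\infty}\frac{V(r)}{\ell_p(r)}\ge c_p .$$
In particular $S$ has infinite volume. All six rates are exact. In each of these dimensions we construct one proper prior with $V(r)=O(g_p(r))$, and another with $\liminf V(r)/\ell_p(r)<\infty$.

For $p=1$ no such bound holds. Although $X$ is then admissible, a proper Bayes estimator can have strictly smaller risk than $X$ outside a set of arbitrarily small total length. So the exceptional set is forced to have infinite volume precisely in dimensions two, three and four.

Later constructions of proper Bayes minimax estimators, such as those of Fourdrinier, Strawderman and Wells [6] and Bhagwat, Strawderman and George [2], concern $p\ge5$. Berger [1] studied minimaxity outside a bounded set, and the argument of [11], which needs only large $\theta$, shows that $S$ is unbounded for symmetric priors when $p=3,4$. We know of no earlier bound on the volume of $S$. Our lower bounds follow the route of [11], from the information inequality to the bias and then to the tails of the prior. The general connection between such questions and elliptic equations is due to Brown [3].

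Section 2 collects the facts we need about Bayes estimators. Section 3 gives a bias bound which assumes neither symmetry nor minimaxity. The lower bounds are proved in Section 4, and the examples are constructed in Section 5.

## 2. Bayes estimators and their risks

Write $\phi_s$ for the $N(0,sI)$ density and $\phi=\phi_1$. Let $B(x,r)$ be the open ball with center $x$ and radius $r$, let $B_r=B(0,r)$, and let $|A|$ be the volume of a set $A$. The letters $c,C$ denote positive constants depending only on $p$. A constant $C_G$ may also depend on the prior $G$. All of these may change from line to line.

Let $G$ be any probability distribution on $R^p$ and put $m=\phi*G$. The Bayes estimator is $\delta(x)=x+\nabla\log m(x)$. Jensen's inequality for the posterior distribution gives
$$\exp\{\tfrac12\|\delta(x)-x\|^2\}\le \phi(0)/m(x).$$
If $G(B_a)\ge\frac12$, the right side is at most $2\exp\{\frac12(\|x\|+a)^2\}$. Hence $\|\delta(x)-x\|\le\|x\|+C_G$. It follows that the risk $R$ and the bias $b(\theta)=E_\theta\delta-\theta$ are smooth, and
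$$\|b(\theta)\|\le\|\theta\|+C_G,\qquad \|b(\theta)\|^2\le R(\theta)\le C_G(1+\|\theta\|^2).\tag{1}$$

Put $W=R-p$. Since $E_\theta (X-\theta)\cdot(\delta-X)=\operatorname{div}b$, we have $W=E_\theta\|\delta-X\|^2+2\operatorname{div}b$. This gives the form of the information inequality used in [8] and [11]:
$$\|b\|^2+2\operatorname{div}b\le W.\tag{2}$$
As in [11], put $F=\phi*\log m$. Jensen's inequality gives $e^F\le\phi*m$, so
$$b=\nabla F,\qquad \int e^{F}\,d\theta\le1.\tag{3}$$

Our examples will come from the following lemma.

LEMMA 1. *Let $w\ge0$ be bounded, with $0<\int w^2<\infty$, and put $v=\phi_2*w$. The prior with density proportional to*
$$\int w(\theta+z)\,w(\theta-z)\,\phi(z)\,dz$$
*is proper. For this prior $|\Delta v(x)|/v(x)\le C_G(1+\|x\|^2)$ and*
$$W=4\,\phi*(\Delta v/v).\tag{4}$$

PROOF. The identity
$$\phi_2(x-y)\phi_2(x-y')=\phi\big(x-\tfrac12(y+y')\big)\,\phi_4(y-y')$$
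shows that the convolution of the unnormalized prior density with $\phi$ is $v^2$. Its total mass is therefore $\int v^2\le\int w^2$.

Let $Y$ have density $\phi_2(x-y)w(y)/v(x)$. Since $w$ is bounded,
$$\exp\{E\|x-Y\|^2/8\}\le E\exp\{\|x-Y\|^2/8\}\le C_G/v(x)\le C_Ge^{\|x\|^2/2}.$$
So the first and second derivatives of $v$ are bounded by $C_G(1+\|x\|^2)v$. This justifies the integration by parts in Stein's formula [9], $W=4E_\theta(\Delta\sqrt m/\sqrt m)$, which is (4). ∎

## 3. The bias of a proper Bayes estimator

In this section $p\ge2$ and $G$ is any proper prior. We bound the bias in terms of
$$K(r)=\int_{S\cap B_r}(1+\|\theta\|)^{2-p}\,d\theta .$$
The difficulty is that $K$ records only where the risk exceeds $p$, and not by how much. However, the risk can be large only where $S$ is thick.

LEMMA 2. *If $|S\cap B(\theta,1)|<\frac12|B_1|$, then $R(\theta)\le e^{1/2}(\sqrt p+1)^2$.*

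PROOF. There is a $y\in B_1$ such that neither $\theta+y$ nor $\theta-y$ is in $S$. Then $E_{\theta\pm y}\|\delta-\theta\|^2\le(\sqrt p+1)^2$. Now use
$$\phi(x-\theta-y)+\phi(x-\theta+y)\ge2e^{-1/2}\phi(x-\theta).\qquad∎$$

We cut the bias off on the thick part of $S$. Fix a smooth function $\kappa$ with $1_{B_1}\le\kappa\le1_{B_2}$. Fix also a smooth $Z:[0,\infty)\to[0,1]$ which equals $1$ at zero and vanishes on $[\frac14|B_1|,\infty)$. Put
$$\zeta=Z(\kappa*1_S),\qquad D(\theta)=|S\cap B(\theta,2)|.$$
Then $1-\zeta\le CD$ and $\|\nabla\zeta\|\le CD$. By Lemma 2 and (1), both $R$ and $\|b\|$ are at most $C$ on the support of $\zeta$. Hence (2) gives
$$\|\zeta b\|^2+2\operatorname{div}(\zeta b)\le\zeta W+2b\cdot\nabla\zeta\le C(1_S+D).\tag{5}$$
Fubini's theorem shows that for $T\ge0$
$$\int_{1\le\|\theta\|\le e^{T+1}}\|\theta\|^{2-p}(1_S+D)\,d\theta\le CK(e^{T+2}).\tag{6}$$

Let $\psi(t)$ and $\beta(t)$ be the averages of $-\theta\cdot b$ and $-\theta\cdot\zeta b$ over the sphere $\|\theta\|=e^t$. By (1), $\|b\|\le2\|\theta\|$ outside a ball depending on $G$. So (6) gives
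$$\int_0^T|\psi-\beta|\,dt\le C\int_{1\le\|\theta\|\le e^T}\|\theta\|^{1-p}D\,\|b\|\,d\theta\le CK(e^{T+2})+C_G.\tag{7}$$

On the same sphere, the average of $\|\zeta b\|^2$ is at least $e^{-2t}\beta^2$. By the divergence theorem, the average of $\operatorname{div}(\zeta b)$ is $-e^{-2t}\{(p-2)\beta+\beta'\}$. Let $\gamma(t)$ be $e^{2t}$ times the average of the right side of (5), and put $y=\beta-2(p-2)$. Then
$$y^2+2(p-2)y-2y'\le\gamma.\tag{8}$$

Let $\chi$ equal $1$ on $[0,T]$ and decrease linearly to zero on $[T,T+1]$. Multiplying (8) by $\chi^2$ and integrating by parts,
$$2y(0)+\int_0^{T+1}\{y^2\chi^2+2(p-2)y\chi^2+4y\chi\chi'\}\,dt\le\int_0^{T+1}\gamma\,dt .$$
Here $|y(0)|\le C$. On $[T,T+1]$ the integrand on the left is at least $-C$, as one sees by completing the square in $y\chi$. Thus, by (6),
$$\int_0^T\{y^2+2(p-2)y\}\,dt\le C+CK(e^{T+2}).$$
For $p\ge3$ we discard $y^2$, and for $p=2$ we use $y\le1+y^2$. Together with (7) this proves the following result.

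THEOREM 1. *Let $d_p=2(p-2)$ for $p\ge3$, and let $d_2=1$. For every $p\ge2$, every proper prior $G$ and every $T\ge0$,*
$$\int_0^T\psi(t)\,dt\le d_pT+CK(e^{T+2})+C_G .$$

When $p\ge3$ and $S$ is empty, this is an integrated form of the upper bound $2(p-2)$ in [11].

## 4. The volume of the exceptional set in two, three and four dimensions

Let $\bar F(t)$ be the average of $F$ over $\|\theta\|=e^t$. By (3) and Jensen's inequality,
$$\bar F'=-\psi,\qquad \int_0^\infty e^{pt+\bar F(t)}\,dt<\infty .$$
Theorem 1 therefore gives
$$\int_0^\infty\exp\{(p-d_p)t-CK(e^{t+2})\}\,dt<\infty .$$
We have $p-d_p=1$ for $p=2,3$ and $p-d_p=0$ for $p=4$. The integral over $[T-1,T]$ in the first case, and over $[T/2,T]$ in the second, must tend to zero. Since $K$ is nondecreasing, it follows that for all large $r$
$$K(r)\ge c\log r\quad(p=2,3),\qquad K(r)\ge c\log\log r\quad(p=4).\tag{9}$$

Among sets of given volume, a ball about the origin maximizes the integral of $\|\theta\|^{2-p}$. Hence $K(r)\le CV(r)^{2/p}$, and (9) shows that $V(r)\ge c\,\ell_p(r)$ for all large $r$.

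Next suppose that, for some $\varepsilon\in(0,1)$,
$$V(r)\le\varepsilon g_p(r)\quad\text{for all large }r.\tag{10}$$
We must show that $\varepsilon\ge c$. Integration by parts gives
$$K(r)=(1+r)^{2-p}V(r)+(p-2)\int_0^r(1+s)^{1-p}V(s)\,ds .$$
Under (10) this is at most $C\varepsilon\log r+O(1)$ for $p=3$, and at most $C\varepsilon\log\log r+O(1)$ for $p=4$. Comparison with (9) settles these two dimensions.

For $p=2$ we need to know that very thin parts of $S$ are outweighed by the gain in risk around them. This is a version of Logan's observation that a bandlimited function cannot have half of its $L^1$ norm on a sparse set; see Donoho and Logan [5]. The next lemma takes the place of the band limit.

LEMMA 3. *For every proper prior and every $\Omega\ge1$,*
$$|W|\le C\Omega^p\,\phi*|W|+Ce^{-\Omega^2/16}.$$

PROOF. By translation it is enough to prove this at the origin. Put $f=W\phi$ and $M=\int|f|$. We have
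$$R(y)\phi(y)=\int\phi_2(x)\,\|\delta(x)-y\|^2\,\phi_{1/2}(y-x/2)\,dx .$$
For any vector $a$, the function $\|a-z\|^2\phi_{1/2}(z)$ has integral $\|a\|^2+p/2$. Its Fourier transform is bounded by $Ce^{-\|\xi\|^2/8}$ times that integral. Since $\int R\phi\le p+M$, it follows that
$$|\hat f(\xi)|\le C(1+M)e^{-\|\xi\|^2/8}.$$
In the inversion formula for $f(0)$, use this bound for $\|\xi\|>\Omega$ and the bound $|\hat f|\le M$ for $\|\xi\|\le\Omega$. ∎

Now let $p=2$, assume (10), and let $T$ be large. Consider the unit lattice squares which meet $B_{e^{4T}}$. The part of $S$ in these squares has area at most $V(e^{5T})\le25\varepsilon T^2/\log T$. Call such a square $Q$ *heavy* if $|S\cap Q|>\eta/\log T$, and *light* otherwise. The absolute constant $\eta$ is fixed below. The heavy squares have centers $z_1,\dots,z_n$, where $n\le25\varepsilon T^2/\eta$.

Let $\chi_i$ vanish within distance $e^{T/4}$ of $z_i$, equal $1$ beyond distance $e^{T/2}$, and be linear in the logarithm of the distance in between. Then $\int\|\nabla\chi_i\|^2=8\pi/T$. Let $\chi_0$ equal $1$ on $B_{e^{3T}}$, vanish outside $B_{2e^{3T}}$, and be linear in the radius in between. Define $\chi$ to be the convolution of $\min_{0\le i\le n}\chi_i$ with the probability density $e^{-\|x\|}/2\pi$. Then
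$$\chi(x)\le e^{\|x-y\|}\chi(y),\qquad\int\|\nabla\chi\|^2\le C+8\pi n/T.\tag{11}$$

Let $S'$ be the part of $S$ in the light squares. On the heavy squares $\chi\le C\exp\{-\frac12e^{T/4}\}$, and outside $B_{e^{4T}}$ we have $\chi(\theta)\le Ce^{-\|\theta\|/4}$. By (1), therefore,
$$\int_{S\setminus S'}W\chi^2=o(1)\qquad(T\to\infty).$$
Summing over the light squares and using (11),
$$\phi*(\chi^21_{S'})(y)\le\chi^2(y)\int_{S'}\phi(x-y)e^{2\|x-y\|}\,dx\le\frac{C\eta}{\log T}\,\chi^2(y).$$
Lemma 3 with $\Omega^2=64\log T$ now gives
$$\int_{S'}W\chi^2\le C\eta\int|W|\chi^2+CT^{-4}|S'| .$$
Fix $\eta$ so that $C\eta\le\frac12$ here. Since $|S'|\le25T^2$, we obtain
$$\int W\chi^2=2\int_SW\chi^2-\int|W|\chi^2\le o(1).$$

Multiply (2) by $\chi^2$ and integrate by parts, which the exponential decay of $\chi$ permits. Using $4\chi\,b\cdot\nabla\chi\le\frac12\chi^2\|b\|^2+8\|\nabla\chi\|^2$ and (11), we find that for large $T$
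$$\int\chi^2\|\nabla F\|^2\le16\int\|\nabla\chi\|^2+o(1)\le C\varepsilon T.\tag{12}$$

On $B_{e^{2T}}$ we have $\chi\ge\frac12$ outside the discs $B(z_i,2e^{T/2})$. The unit vectors $\omega$ for which the segment $\{r\omega:e^T\le r\le e^{2T}\}$ meets one of these discs form a set of measure at most $CT^2e^{-T/2}$. Let $T$ run through $T_0,2T_0,4T_0,\dots$, with $T_0$ large. There is then a set $\Gamma$ of directions, of measure at least $\pi$, whose segments avoid the discs at every stage.

For such a $T$ and for $T\le t\le2T$, Schwarz's inequality and (12) give
$$\int_\Gamma|F(e^t\omega)-F(e^T\omega)|\,d\omega\le\Big(2\pi T\int_\Gamma\int_{e^T}^{e^{2T}}\|\nabla F\|^2\,r\,dr\,d\omega\Big)^{1/2}\le C\sqrt\varepsilon\,T .$$
Adding over the stages, the average of $F(e^t\omega)$ over $\Gamma$ is at least $-C\sqrt\varepsilon\,t-O(1)$. By (3) and Jensen's inequality, $\exp\{(2-C\sqrt\varepsilon)t\}$ must be integrable at infinity. Hence $\varepsilon\ge c$, and we have proved our main lower bound.

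THEOREM 2. *Let $p=2$, $3$ or $4$. There is a constant $c_p>0$ such that the Bayes estimator of every proper prior satisfies*
$$\limsup_{r\to\infty}V(r)/g_p(r)\ge c_p,\qquad\liminf_{r\to\infty}V(r)/\ell_p(r)\ge c_p .$$

## 5. The existence of proper Bayes estimators with small exceptional sets

In view of (4), we look for a square integrable function which is superharmonic except near widely separated points. We then modify it so that the excess risk near each point is confined to a very small ball. The modification uses a bandlimited function with a single radial change of sign, of the kind familiar from packing bounds [4].

LEMMA 4. *There is a constant $C_1=C_1(p)$ such that for each $0<h\le1$ there is a smooth radial function $k$ with*
$$\int k=1,\qquad|k|\le e^{C_1/h^2}\phi,\qquad\phi_3*k\le0\ \text{ outside }B_h .$$

PROOF. Take a nonzero real radial Schwartz function $f$ with compactly supported Fourier transform. After a dilation of $f$, the function $q(x)=(1-\|x\|^2)f(x)^2$ has positive integral. Write $q(x)=\int\tilde q(\xi)e^{i\xi\cdot x}d\xi$, where $\tilde q$ is smooth, real, radial and compactly supported.

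The function $Q(x)=q(x/h)\phi_4(x)$ is nonnegative in $B_h$ and nonpositive outside. Since $\phi_4$ is radially decreasing,
$$\int Q\ge\phi_4(0)e^{-h^2/8}h^p\int q\ge ch^p .$$
The convolution of $\phi_3$ with $\phi(x)e^{4i\xi\cdot x}$ is $e^{-6\|\xi\|^2}\phi_4(x)e^{i\xi\cdot x}$. So $Q$ is the convolution of $\phi_3$ with
$$\phi(x)\int\tilde q(\xi)\exp\{6\|\xi\|^2/h^2+4i\xi\cdot x/h\}\,d\xi .$$
Divide this function by $\int Q$ to obtain $k$. ∎

Let $\nu=1_{B_1}/|B_1|$. Inequalities for Laplacians are understood in the sense of distributions.

LEMMA 5. *There is an $\varepsilon_0=\varepsilon_0(p)\in(0,1)$ with the following property. Let $x_1,x_2,\dots$ be points at mutual distances at least $1$. Let $\varepsilon:R^p\to(0,\varepsilon_0]$ satisfy $\varepsilon(x)\le e^{\|x-y\|}\varepsilon(y)$, and put $\varepsilon_j=\varepsilon(x_j)$. Suppose that $u$ is positive, locally Lipschitz and square integrable, and that*
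$$\|\nabla u\|\le\varepsilon u\ \text{ a.e.},\qquad\Delta u\le\sum_j\varepsilon_ju(x_j)\,\nu(\cdot-x_j).\tag{13}$$
*Then some proper Bayes estimator has risk strictly less than $p$ outside the balls $B(x_j,h_j)$, where $h_j^2=3C_1/\log(1/\varepsilon_j)$.*

PROOF. We take $\varepsilon_0$ small enough for each of the steps below, and in particular so that $h_j\le1$. Let $k_j$ be given by Lemma 4 with $h=h_j$, so that $|k_j|\le\varepsilon_j^{-1/3}\phi$.

The radial function $f_j=2k_j-\phi_2-\nu$ has integral zero. Let $H_j$ be the radial solution of $\Delta H_j=f_j$ which vanishes at infinity. Its radial derivative is
$$r^{1-p}\int_0^rs^{p-1}f_j(s)\,ds=-r^{1-p}\int_r^\infty s^{p-1}f_j(s)\,ds ,$$
and so $|H_j|+\|\nabla H_j\|\le C\varepsilon_j^{-1/3}e^{-\|x\|^2/8}$. Put $a_j=\varepsilon_ju(x_j)$ and
$$w=u+\sum_ja_jH_j(\cdot-x_j),\qquad v=\phi_2*w .$$

Both $\log u$ and $\log\varepsilon$ have Lipschitz constant at most $1$. Hence
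$$a_j\varepsilon_j^{-1/3}\le e^{2\|x-x_j\|}\varepsilon(x)^{2/3}u(x).$$
As the $x_j$ are separated, summation gives $|w-u|+\|\nabla w\|\le C\varepsilon^{2/3}u$. Thus $u/2\le w\le2u$. A positive square integrable function with Lipschitz logarithm is bounded, so Lemma 1 applies to $w$. The same Lipschitz bounds give
$$cu\le v\le Cu,\qquad\|\nabla\log v\|\le C\varepsilon^{2/3}\le1 .\tag{14}$$
By (13) and the definition of $H_j$,
$$\Delta v\le\sum_ja_j\,(2\phi_2*k_j-\phi_4)(\cdot-x_j).\tag{15}$$

We must divide (15) by $v$ without destroying the cancellation in $k_j$. The term $-\phi_4$ was included for this purpose. Put $\lambda_j(y)=v(x_j)/v(x_j+y)$. By (14),
$$\lambda_j(y)\ge e^{-\|y\|},\qquad|\lambda_j(y)-1|\le C\varepsilon_j^{2/3}e^{3\|y\|}.$$
Since $|\phi_2*k_j|\le\varepsilon_j^{-1/3}\phi_3$, we have for every $y$
$$(2\phi_2*k_j-\phi_4)\lambda_j-2\phi_2*k_j\le C\varepsilon_0^{1/3}\phi_3(y)e^{3\|y\|}-\phi_4(y)e^{-\|y\|}<0 .$$
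Therefore
$$\frac{\Delta v}{v}<2\sum_j\frac{a_j}{v(x_j)}\,(\phi_2*k_j)(\cdot-x_j),$$
and the series converges absolutely and boundedly. By (4),
$$W(\theta)<8\sum_j\frac{a_j}{v(x_j)}\,(\phi_3*k_j)(\theta-x_j).$$
Outside the balls $B(x_j,h_j)$ every term on the right is nonpositive. ∎

**The rate $g_p$.** Let $p=2$, $3$ or $4$. We start from a smooth square integrable function and collect the positive part of its Laplacian onto small balls. The exchange of a potential for many small obstacles is suggested by the theory of perforated domains; see Rauch and Taylor [7].

Put $\rho=(A^2+\|x\|^2)^{1/2}$ and define $U$, $P$, $\sigma$ by the following table. We shall choose first $\eta$ small and then $A$ large.

| $p$ | $U$ | $P$ | $\sigma$ |
|---|---|---|---|
| 2 | $\rho^{-2}$ | $\rho^{-2}$ | $\eta/\log\rho$ |
| 3 | $\rho^{-2}$ | $\rho^{-2}$ | $\eta$ |
| 4 | $\rho^{-2}/\log\rho$ | $\rho^{-2}/\log\rho$ | $\eta$ |

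In each case $U$ is square integrable. It is a convex decreasing function of $\rho$, so that
$$\Delta U\le U_{\rho\rho}+(p-1)U_\rho/\rho\le4PU .$$

Let $L=(\sigma/P)^{1/p}$. For $A$ large we have
$$2\le L\le\rho/10,\qquad\|\nabla L\|\le1/10,\qquad1/\rho\le\sigma .$$
Choose a maximal family of disjoint balls $B(x_j,L(x_j)/4)$. The larger balls $D_j=B(x_j,L(x_j))$ cover $R^p$, and each point lies in at most $C$ of them. On each $D_j$ the functions $U,P,\sigma,L$ vary by at most a factor $C$. These constants do not depend on $\eta$ or $A$.

Let $J_j$ be the function, radial about $x_j$ and zero outside $D_j$, with
$$\Delta J_j=1_{D_j}/|D_j|-\nu(\cdot-x_j).$$
Its gradient at distance $r$ from $x_j$ is at most $C\min(1,r^{1-p})$. So $0\le J_j\le C$ for $p=3,4$, and $0\le J_j\le C\log L(x_j)$ for $p=2$. In all cases $\sigma(x_j)J_j\le C\eta$. Put
$$u=U-C_2\sum_j\sigma(x_j)U(x_j)J_j .$$
Since $\sigma(x_j)/|D_j|=P(x_j)/|B_1|$ and the $D_j$ cover $R^p$, a large enough $C_2=C_2(p)$ gives
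$$\Delta u\le C_2\sum_j\sigma(x_j)U(x_j)\,\nu(\cdot-x_j).$$
For $\eta$ small we also have $U/2\le u\le U$ and $\|\nabla u\|\le C\sigma u$. Thus (13) holds with $\varepsilon=C_3\sigma$ for some $C_3=C_3(p)$. Taking $\eta\le\varepsilon_0/C_3$, we may apply Lemma 5.

Because the balls $B(x_j,L(x_j)/4)$ are disjoint, for large $r$ we have
$$\sum_{\|x_j\|\le r+1}h_j^p\le C\int_{B_{2r}}\Big(\log\frac1\varepsilon\Big)^{-p/2}\frac P\sigma\,dx .$$
For $p=2,3,4$ respectively, the integrand is at most a constant multiple of
$$\frac{\log\rho}{\rho^2\log\log\rho},\qquad\frac1{\rho^2},\qquad\frac1{\rho^2\log\rho}.$$
The integral is $O(g_p(r))$ in each case. This proves the following.

THEOREM 3. *For $p=2$, $3$ or $4$ there is a proper Bayes estimator whose risk is strictly less than $p$ outside a union of balls, and the volume of this union within $B_r$ is $O(g_p(r))$.*

**One dimension.** Let $p=1$, take $r_0$ large, and put $r_j=r_{j-1}^2$. Let $U$ be the even continuous function which is constant on $[0,r_0]$, linear on each $[r_{j-1},r_j]$, and satisfies $U(r_j)=r_j^{-3/2}$. It is square integrable, because $\sum r_{j-1}^{-3}r_j<\infty$.

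On $[r_{j-1},r_j]$ we have $0\le-U'\le2r_j^{-7/4}\le2r_j^{-1/4}U$. The positive part of $U''$ consists of point masses at $\pm r_j$, $j\ge1$, of size at most $2r_j^{-1/4}U(r_j)$. Hence $u=\nu*U$ satisfies (13) with the points $\pm r_j$, $j\ge1$, and with $\varepsilon(x)=C(r_0+|x|)^{-1/4}$. The intervals given by Lemma 5 have total length at most
$$C\sum_j(\log r_j)^{-1/2}=C(\log r_0)^{-1/2}\sum_j2^{-j/2},$$
which tends to zero as $r_0\to\infty$. We conclude:

THEOREM 4. *For $p=1$ and any $\alpha>0$ there is a proper Bayes estimator whose risk is strictly less than $1$ outside a set of Lebesgue measure less than $\alpha$.*

**The rate $\ell_p$.** Again let $p=2$, $3$ or $4$. This time the prior will drop very steeply at rare radii. Take $s_1$ large, and put
$$s_{j+1}=\exp(s_j^2/2)\quad(p=2,3),\qquad s_{j+1}=\exp\exp(s_j^2/2)\quad(p=4).$$
With $\rho=(1+\|x\|^2)^{1/2}$, let $U_j=\rho^{2-p}$ for $p=3,4$, and let $U_j=2-\log\rho/\log s_{j+1}$ for $p=2$. The Laplacian of $U_j$ is $-p(p-2)\rho^{-p-2}$ in the first case and $-4s_j^{-2}\rho^{-4}$ in the second. On $B_{s_{j+1}}$ we have $0\le U_j\le2$ and $\|\nabla U_j\|\le C$. Put
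$$w=\sum_je^{-s_j^2}\,U_j\,1_{B_{s_{j+1}}},\qquad v=\phi_2*w .$$
The $j$th term of $w$ has $L^2$ norm at most $Ce^{-s_j^2/2}$, so Lemma 1 applies.

Let $j$ be large and $10s_j\le\|x\|\le s_{j+1}/2$. The terms with index less than $j$ have a bounded sum which vanishes outside $B_{s_j}$. Their contributions to $v(x)$ and to $|\Delta v(x)|$ are at most
$$Ce^{-\|x\|^2/8}\le Ce^{-s_j^2}e^{-\|x\|^2/10}.$$

Let $w^*$ be the sum of the remaining terms. Then $w^*\le Ce^{-s_j^2}$ everywhere. On $B(x,\|x\|/2)$ it is smooth, with
$$\|\nabla w^*\|\le Ce^{-s_j^2},\qquad\Delta w^*\le-ce^{-s_j^2}\|x\|^{-6}.$$
Green's formula on this ball, with the Gaussian tail bound outside it, gives
$$\Delta(\phi_2*w^*)(x)\le e^{-s_j^2}\{-c\|x\|^{-6}+Ce^{-\|x\|^2/20}\}.$$
Since $v(x)\le Ce^{-s_j^2}$, it follows that $\Delta v(x)/v(x)\le-c\|x\|^{-6}$.

If $20s_j\le\|\theta\|\le s_{j+1}/4$, this bound holds throughout $B(\theta,\|\theta\|/2)$. Using it in (4), together with the quadratic bound of Lemma 1 elsewhere, we get
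$$W(\theta)\le-c\|\theta\|^{-6}+C_Ge^{-\|\theta\|^2/10}<0$$
for large $j$. Thus $V(s_{j+1}/4)\le Cs_j^p\le C\ell_p(s_{j+1}/4)$, which gives our last result.

THEOREM 5. *For $p=2$, $3$ or $4$ there is a proper Bayes estimator with $\liminf_{r\to\infty}V(r)/\ell_p(r)<\infty$.*

## 6. Remarks

Theorem 2 extends the nonexistence theorem of [11] to restricted parameter spaces. Let $p=2$, $3$ or $4$, and suppose that $\theta$ is known to lie in a measurable set $\Theta$ with $|B_r\setminus\Theta|=o(g_p(r))$. An estimator which is minimax on $\Theta$ has risk at most $p$ there, so it cannot be proper Bayes.

Theorem 3 shows how little of the parameter space need be given up. In four dimensions, for instance, a proper Bayes estimator can beat $X$ on all but a fraction $O(1/(r^2\log r))$ of the ball of radius $r$. By Theorem 5, the upper limit in Theorem 2 cannot be replaced by a lower limit with the same rate $g_p$.

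We have determined the orders of growth, but not the best constants. All of the results assume that the covariance is known.
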